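\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,braket,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\nn}[1]{\|#1\|_{\rm n}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{openquestion}{Open Question}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\title{The single-copy sample complexity of bipartite product testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many copies are needed to test, with adaptive single-copy measurements, whether a pure state of $n$ qudits of dimension $d$ is product across some cut. For any constant distance $\eps\le 2/3$ the answer is $\Theta\big(\sqrt{n\,d^{\lfloor n/2\rfloor}}\big)$, uniformly in $n,d\ge2$. For even $n$ this is $\Theta(\sqrt n\,d^{n/4})$. The lower bound improves the $\Omega(d^{n/4})$ bound of Beckey, Coffman, Shlosberg, Schatzki and Leditzky, and the matching algorithm settles their question about the true complexity of the task. The same bounds hold for the hidden cut problem. The lower bound rests on a lemma showing that the posterior mean of a Haar random state stays flat beyond the point at which its purity can be detected. The algorithm avoids testing exponentially many cuts separately by growing one side of the cut.
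\end{abstract}

\section{Introduction}

A learner who measures one copy of a quantum state at a time can need exponentially more copies than one who measures several jointly. The standard example is purity testing in dimension $N$. A constant number of SWAP tests suffices, whereas single-copy protocols need $\Omega(\sqrt N)$ copies even when they are adaptive~\cite{CCHL}.

Entanglement testing shows a similar gap. Harrow and Montanaro~\cite{HM} proved that $O(1/\eps^2)$ copies, measured in pairs, suffice to test whether $\ket\psi\in(\C^d)^{\otimes n}$ is fully product. In \emph{bipartite product} (BP) testing one asks instead whether $\psi$ is product across at least one cut $S:S^c$, that is, whether it fails to be genuinely multipartite entangled. With multi-copy measurements, $O(n/\eps^2)$ copies suffice~\cite{HLM} and $\Omega(n/\log n)$ are necessary~\cite{JM}. The cut can also be located efficiently~\cite{BGW}.

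\begin{definition}[BP tester]
An $\eps$-tester accepts every BP state with probability at least $2/3$. It rejects, with probability at least $2/3$, every pure state whose trace distance from all BP states is at least $\eps$.
\end{definition}

Throughout, we write
\[
m=\lfloor n/2\rfloor,\qquad D=d^{m}.
\]
Beckey, Coffman, Shlosberg, Schatzki and Leditzky~\cite{BCSSL} proved that a single-copy BP tester needs $\Omega(\sqrt D)$ copies.\footnote{They state the bound as $\Omega(d^{n/4})$. For odd $n$ their argument gives $\Omega(\sqrt D)$, and Theorem~\ref{thm:UB} shows that the rounding cannot be removed when $d$ grows.} Their Open Question~2 asks whether that many copies suffice and, if not, what the true complexity is. We answer both parts.

\subsection{Results}

Our first result shows that not knowing the cut costs a further factor of $\sqrt n$.

\begin{theorem}[Single-copy Lower Bound, Thm.~\ref{thm:LB} Restated]
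For all $n,d\ge2$ and $0<\eps\le2/3$, every adaptive single-copy $\eps$-tester for BP states uses $\Omega(\sqrt{nD})$ copies.
\end{theorem}

Earlier single-copy lower bounds fix the cut. This is true of Ref.~\cite{BCSSL}, of the two-party bounds of Harrow~\cite{Har} and of Liu and Wei~\cite{LW}, and of the recent extension to PPT measurements by Akresh and Beckey~\cite{AB}. A fixed cut can be tested with $O(\sqrt D)$ copies~\cite{ALL}, so such instances cannot give more.

We draw the cut at random, as Jones and Montanaro~\cite{JM} did in the multi-copy setting. We must then control adaptive protocols with $T\gg\sqrt D$ copies, where the one-sided likelihood bounds of Refs.~\cite{CCHL,BCSSL} no longer imply indistinguishability. Our main tool is Lemma~\ref{lem:flat}, which shows that what a protocol learns about a Haar random state is spread over many directions. As a result, the signals belonging to different cuts are almost orthogonal and average out.

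Our second result shows that the new bound is optimal.

\begin{theorem}[Single-copy Upper Bound, Thm.~\ref{thm:UB} Restated]
For all $n,d\ge2$ there is an adaptive single-copy $\eps$-tester for BP states that uses $O(\sqrt{nD}/\eps^4)$ copies if $\eps\ge1/n$, and $O(n\sqrt D/\eps^4)$ copies for every $\eps\in(0,1)$.
\end{theorem}

The upper bounds that we know to follow from earlier work are larger by a factor exponential in $n$. Estimating the purity of each cut separately takes $O(n2^n\sqrt D)$ copies at constant $\eps$. Local randomized measurements serve all cuts at once, but for $m$ qubits even their average-case guarantee is of order $2.5^{m/2}$ rather than $2^{m/2}$~\cite{ZWY}; see Ref.~\cite{HWX} for worst-case bounds.

Our algorithm uses the fact that, in a product state, measuring qudits on one side of the cut cannot steer qudits on the other. It keeps a block $B$ of qudits that lie on one side, and repeatedly absorbs a smallest set that steers $B$ noticeably. When no such set remains, $B$ is nearly pure. Each copy is measured in a random basis on a block and in the computational basis elsewhere. Because the algorithm outputs a cut, we also obtain the single-copy complexity of the hidden cut problem of Ref.~\cite{BGW} (Corollary~\ref{cor:cut}).

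\section{Preliminaries}

All implicit constants are absolute, and we do not optimize them. Unless stated otherwise, $o(1)$ refers to $n\to\infty$, uniformly in $d$.

\subsection{States and Distances}

We write $\psi=\ket\psi\!\bra\psi$, denote the reduced state on $B\subseteq[n]$ by $\psi_B$, and denote the maximally mixed state by $\rho_{mm}$. The positive part of a Hermitian operator $X$ is $X_+$. A \emph{cut} is a nonempty proper subset of $[n]$. By the Schmidt decomposition,
\[
\iota(B):=1-\|\psi_B\|_\infty
\]
is the squared trace distance from $\psi$ to the pure states that are product across $B$. Thus $\psi$ is $\eps$-far from BP exactly when $\iota(B)\ge\eps^2$ for every cut $B$. Since $\|\psi_B\|_\infty^2\le\tr\psi_B^2\le\|\psi_B\|_\infty$,
\begin{equation}\label{eq:purity}
\iota(B)\le1-\tr\psi_B^2\le2\iota(B).
\end{equation}

\subsection{Single-copy Protocols}

For lower bounds we may fix the random seed of a protocol and refine its POVMs to rank one~\cite{CCHL}. A round on $\C^N$ is then a probability measure $\xi$ on unit vectors, determined by the earlier outcomes, with $\int\ket u\!\bra u\,d\xi(u)=\I/N$. On the state $\rho$, the outcome has law $N\braket{u|\rho|u}d\xi(u)$. Distinct outcomes may carry the same vector; we suppress their labels.

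It is useful to let the state measured in round $t+1$ be a function $\rho_t$ of the first $t$ outcomes. If the input is drawn once from a prior, the law of the transcript is obtained by taking $\rho_t$ to be the posterior mean. If two rules $\rho_t,\tilde\rho_t$ generate the laws $P,Q$ on transcripts of length $T$, then coupling the two processes until they first disagree gives
\begin{equation}\label{eq:hybrid}
\TV(P,Q)\le\frac12\sum_{t<T}\E_P\|\rho_t-\tilde\rho_t\|_1.
\end{equation}
Let $\nn X^2=\tr(X^\dagger X)/N$ be the normalized Frobenius norm. For Hermitian $X$,
\begin{equation}\label{eq:L2}
\int\braket{u|X|u}^2d\xi(u)\le\int\braket{u|X^2|u}d\xi(u)=\nn X^2.
\end{equation}

\begin{lemma}[Purity Estimation, Ref.~\cite{ALL}]\label{lem:ALL}
The purity of a state on $\C^N$ can be estimated to additive error $\alpha$, with failure probability $\delta\le1/3$, from single-copy measurements on $O\big((\alpha^{-2}+\sqrt N/\alpha)\log(1/\delta)\big)$ copies.
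\end{lemma}

\subsection{Haar Moments}

\begin{lemma}[Moments of a Random Expectation Value]\label{lem:haar}
Let $v\in\C^N$ be a Haar random unit vector, $X$ a traceless Hermitian operator, $\rho$ a state, and $q$ a positive integer. Then
\[
\E\braket{v|X|v}^2=\frac{\|X\|_F^2}{N(N+1)},\qquad
\E\braket{v|X|v}^{2q}\le\Big(\frac{2q\|X\|_F}{N}\Big)^{2q},\qquad
\E\braket{v|\rho|v}^q\le\frac{q!}{N^q}.
\]
\end{lemma}
\begin{proof}
The operator $\E(\ket v\!\bra v)^{\otimes r}$ is the sum of the $r!$ permutation operators divided by $N(N+1)\cdots(N+r-1)$. Each permutation contributes a product of traces of powers, one for each cycle. Now use $\tr X=0$, $|\tr X^j|\le\|X\|_F^j$ for $j\ge2$, and $\tr\rho^j\le1$.
\end{proof}

\subsection{Tools from Probability}

Besides Hoeffding's inequality and the median of means, we use two standard inequalities~\cite{BLM}. The Donsker--Varadhan inequality is $\E_\pi h\le{\rm KL}(\pi\|\pi')+\ln\E_{\pi'}e^h$. The Poisson Poincar\'e inequality is ${\rm Var}\,h(Y)\le\lambda\,\E(h(Y+1)-h(Y))^2$ for $Y\sim{\rm Poi}(\lambda)$.

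\begin{lemma}[Pairs in a Poisson Variable]\label{lem:kappa}
Let $Y\sim{\rm Poi}(\lambda)$ and $\kappa(\lambda)=\E\lfloor Y/2\rfloor$. Then $\kappa$ is convex, and for $w\ge0$,
\[
\kappa(\lambda)\ge\tfrac14\min(\lambda,\lambda^2),\qquad
\kappa(w\lambda)\le\max(w,w^2)\,\kappa(\lambda),\qquad
{\rm Var}\lfloor Y/2\rfloor\le4\kappa(\lambda).
\]
\end{lemma}
\begin{proof}
We have $\kappa(\lambda)=\lambda/2-(1-e^{-2\lambda})/4=\lambda^2\int_0^1(1-s)e^{-2\lambda s}ds$. So $\kappa$ is convex, $\kappa(\lambda)/\lambda$ increases, $\kappa(\lambda)/\lambda^2$ decreases, and $\kappa(1)>1/4$. This gives the first two bounds. The variance is at most $\lambda\Pr[Y\text{ odd}]\le\min(\lambda,\lambda^2)$.
\end{proof}

\section{Hardness of Distinguishing a Hidden Cut from the Maximally Mixed State}

Fix an adaptive single-copy protocol with $T$ rounds on $(\C^d)^{\otimes n}$. Let $P_0$ be the law of its transcript on $\rho_{mm}$, and $P_{\rm Haar}$ the law on a Haar random state. For $|S|=m$, let $P_S$ be the law on $\phi_1\otimes\phi_2$, where $\phi_1,\phi_2$ are independent Haar random states on $S$ and $S^c$. The symbol $\E_S$ denotes the uniform average over such $S$.

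\subsection{The Posterior Mean of a Random Pure State}

The next lemma recasts the positivity behind the lower bounds of Refs.~\cite{CCHL,LW,BCSSL,AB} as a statement about posterior means. Its proof also sets up our notation.

\begin{lemma}[Form of the Posterior Mean]\label{lem:form}
Consider any outcomes $u_1,\dots,u_t$.
\begin{enumerate}
\item[(a)] For a Haar random state on $\C^N$, the posterior mean is $(\I+\Gamma)/(N+t)$, where $\Gamma\ge0$ and $\tr\Gamma=t$.
\item[(b)] For a product $\phi_1\otimes\phi_2$ of independent Haar random states on $\C^{N_1}$ and $\C^{N_2}$, it is
\[
\frac{\I+\Gamma_1\otimes\I+\I\otimes\Gamma_2+\Gamma_{12}}{(N_1+t)(N_2+t)},
\]
where $\Gamma_1,\Gamma_2,\Gamma_{12}\ge0$ have traces $t,t,t^2$. The posterior mean of $\phi_j$ is $(\I+\Gamma_j)/(N_j+t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be a standard complex Gaussian vector, so that $\E gg^\dagger=\I$. Put $f(g)=\prod_{s\le t}\braket{u_s|g}$ and $Z_t=\E|f|^2$. Let $\pi_t$ be the Gaussian measure reweighted by $|f|^2/Z_t$. The posterior in (a) is the Haar measure reweighted by $|f|^2$. Since $f$ is homogeneous of degree $t$, under $\pi_t$ the direction of $g$ has the posterior law, and $\|g\|^2$ is an independent ${\rm Gamma}(N+t)$ variable. The posterior mean is therefore $\E_{\pi_t}[gg^\dagger]/(N+t)$.

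For holomorphic polynomials $f_1,f_2$, Gaussian integration by parts gives
\begin{equation}\label{eq:parts}
\E\big[g_if_1\,\overline{g_jf_2}\big]=\delta_{ij}\E\big[f_1\overline{f_2}\big]+\E\big[\partial_jf_1\,\overline{\partial_if_2}\big].
\end{equation}
With $f_1=f_2=f$, the last term is a Gram matrix. Hence $\E_{\pi_t}[gg^\dagger]=\I+\Gamma$ with $\Gamma\ge0$, and normalization fixes the trace.

For (b), take independent Gaussian vectors $g,h$ and $f(g,h)=\prod_s\braket{u_s|g\otimes h}$. Apply \eqref{eq:parts} first in $g$ and then in $h$. After division by $\E|f|^2$, the four resulting terms are the identity and the Gram matrices of $(\partial_{g_i}f)$, $(\partial_{h_k}f)$ and $(\partial_{g_i}\partial_{h_k}f)$, tensored with identities as stated. Applying \eqref{eq:parts} in only one variable gives the posterior mean of $\phi_j$. The traces again follow from normalization.
\end{proof}

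Together with \eqref{eq:hybrid}, this recovers the known bounds
\begin{equation}\label{eq:old}
\TV(P_{\rm Haar},P_0)\le T^2/d^n,\qquad\TV(P_S,P_0)\le T^2/D.
\end{equation}
It also gives $Z_t\ge1$, because $Z_0=1$ and $Z_{t+1}/Z_t=\braket{u_{t+1}|(\I+\Gamma)|u_{t+1}}\ge1$. This is the permanent inequality used in Ref.~\cite{BCSSL}.

The bounds \eqref{eq:old} use only the trace of $\Gamma$. To go further, we show that almost none of this trace lies above the eigenvalue $2$.

\begin{lemma}[Flatness of the Posterior Mean]\label{lem:flat}
Run any adaptive single-copy protocol for $t\le N$ rounds on a Haar random state $\phi$ on $\C^N$. Then
\[
\E\tr(\Gamma-2\I)_+=O\big(t^{3/2}/\sqrt N+t^{5/2}/N\big).
\]
\end{lemma}
\begin{proof}
By Gram--Schmidt, choose orthonormal vectors $e_1,\dots,e_t$ such that $e_s$ depends only on the first $s$ outcomes and $u_s\in V_s:={\rm span}(e_1,\dots,e_s)$. If $u_s\in V_{s-1}$, any unit vector orthogonal to $V_{s-1}$ may serve as $e_s$. Let $\pi^\circ$ be the Gaussian measure reweighted by $\prod_s|\braket{e_s|g}|^2$. This is a product probability measure in any orthonormal basis extending the $e_s$. Put $K={\rm KL}(\pi_t\|\pi^\circ)$.

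\medskip\noindent\textbf{Step 1: $\tr(\Gamma-2\I)_+\le4K$.}
A standard complex Gaussian $z$ satisfies $\E e^{2{\rm Re}(\bar wz)}=e^{|w|^2}$ and $\E|z|^2e^{2{\rm Re}(\bar wz)}=(1+|w|^2)e^{|w|^2}$. Hence $\E_{\pi^\circ}e^{2{\rm Re}\braket{w|g}}\le e^{2\|w\|^2}$ for every vector $w$.

Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $2$, and let $r$ be its rank. Linearizing with an independent Gaussian vector $h$, as in Ref.~\cite{HKZ}, we get
\[
\E_{\pi^\circ}e^{\|\Pi g\|^2/4}=\E_h\E_{\pi^\circ}e^{{\rm Re}\braket{\Pi h|g}}\le\E_he^{\|\Pi h\|^2/2}=2^r.
\]
By Donsker--Varadhan, $\tr\Pi(\I+\Gamma)=\E_{\pi_t}\|\Pi g\|^2\le4K+4r\ln2\le4K+3r$. Subtracting $3r$ proves the claim.

\medskip\noindent\textbf{Step 2: bounding $\E K$.}
Put $\Lambda_s(g)=\ln\big(|\braket{u_s|g}|^2/|\braket{e_s|g}|^2\big)$, so that $K=\sum_s\E_{\pi_t}\Lambda_s-\ln Z_t$. The function $\Lambda_s$ depends only on the direction of $g$, and $Z_t\ge1$. Therefore
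\[
\E K\le\sum_{s\le t}\E\Lambda_s(\phi),
\]
where the expectation is over the true state and the transcript jointly. Conditioning on the first $s-1$ outcomes gives
\begin{equation}\label{eq:step}
\E[\Lambda_s(\phi)\mid u_1,\dots,u_{s-1}]=\frac N{N+s-1}\int\E_{\pi_{s-1}}\big[|\braket{u_s|g}|^2\Lambda_s(g)\big]\,d\xi(u_s).
\end{equation}

Let $g'$ be the projection of $g$ onto $V_{s-1}$. Under $\pi_{s-1}$, the vector $g-g'$ is standard Gaussian on $V_{s-1}^\perp$ and independent of $g'$. Also $\|g'\|^2\sim{\rm Gamma}(2s-2)$, with $g'=0$ if $s=1$. Fix $u_s$, and put $z=\braket{e_s|g}$ and $b=\braket{u_s|g'}$. Then $z$ is standard Gaussian and independent of $b$, and $|\braket{u_s|g}|\le|z|+|b|$. It follows that
\[
|\braket{u_s|g}|^2\Lambda_s(g)\le(|z|+|b|)^2\,\frac{2|b|}{|z|}\le4|b||z|+\frac{4|b|^3}{|z|}.
\]
Since $\E|z|\le1$ and $\E|z|^{-1}=\sqrt\pi$, the average over $z$ is at most $4|b|+8|b|^3$. Moreover $\int|b|^2d\xi=\|g'\|^2/N$ and $|b|\le\|g'\|$. So \eqref{eq:step} is at most
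\[
\frac{4\,\E\|g'\|}{\sqrt N}+\frac{8\,\E\|g'\|^3}{N}=O\big(\sqrt{t/N}+t^{3/2}/N\big).
\]
Summing over $s$ finishes the proof.
\end{proof}

\subsection{Averaging over the Cut}

We next show that flat perturbations attached to different cuts are almost orthogonal. For an operator $G$ on $\C^N$, write $G^\circ=G-(\tr G)\I/N$.

\begin{lemma}[Cancellation between Cuts]\label{lem:cancel}
For each $S$ of size $m$, let $X_S=G_1^\circ\otimes\I+\I\otimes G_2^\circ$. Here $G_1,G_2$ may depend on $S$, act on $S,S^c$ respectively, and satisfy $0\le G_j\le2\I$ and $\tr G_j\le t$. Then $\nn{X_S}^2\le4t/D$, and for all real numbers $a_S$,
\[
\nn{\E_S[a_SX_S]}^2\le\Big(\frac{d^{n/6}t^2}{D^2}+\frac{8e^{-n/150}\,t}{D}\Big)\E_S[a_S^2].
\]
\end{lemma}
\begin{proof}
The two summands of $X_S$ are orthogonal, and each has squared norm at most $\tr G_j^2/D\le2t/D$.

Expand $X_S=\sum_W\hat X_S(W)W$ in the generalized Pauli operators, which are unitary and orthonormal for $\nn\cdot$. We have $|\hat X_S(W)|\le t/D$, and the coefficient vanishes unless $W$ is supported in $S$ or in $S^c$.

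The number of $W$ of weight at most $n/60$ is at most $2^{H(1/60)n}d^{n/30}\le d^{n/6}$, where the binary entropy satisfies $H(1/60)<1/8$. These operators give the first term.

Both sides of the cut have size at most $2n/3$. So a fixed $W$ of larger weight is supported on one side of a random cut with probability at most $2(2/3)^{n/60}\le2e^{-n/150}$. By Cauchy--Schwarz,
\[
\big|\E_S[a_S\hat X_S(W)]\big|^2\le2e^{-n/150}\,\E_S\big[a_S^2|\hat X_S(W)|^2\big].
\]
Summing over these $W$ gives the second term.
\end{proof}

\begin{proposition}[Hidden Cut versus Maximally Mixed]\label{prop:hidden}
If $T^2\le nD/1000$, then $\TV(\E_SP_S,P_0)=o(1)$. Moreover, any guess for a uniformly random $S$ made from the transcript is correct with probability $o(1)$.
\end{proposition}
\begin{proof}
\textbf{Step 1: clipping the posterior mean.}
Fix $S$, and let $N_1=D$ and $N_2=d^{n-m}\ge D$. Note that $T\le D/2$. Let $\rho_t$ be the posterior mean in Lemma~\ref{lem:form}(b). Its normalizing factor is $d^{-n}\big(1-t/N_1-t/N_2+O(t^2/D^2)\big)$, so
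\[
\big\|\rho_t-d^{-n}(\I+\Gamma_1^\circ\otimes\I+\I\otimes\Gamma_2^\circ)\big\|_1=O(t^2/D^2).
\]
Put $G_j=\Gamma_j-(\Gamma_j-2\I)_+$, and form $X_{S,t}$ from $G_1,G_2$ as in Lemma~\ref{lem:cancel}. Since $X_{S,t}\ge-(2t/D)\I$, the operator $\tilde\rho_t=d^{-n}(\I+X_{S,t})$ is a state. It satisfies
\[
\|\rho_t-\tilde\rho_t\|_1\le O(t^2/D^2)+\frac2D\sum_{j=1}^2\tr(\Gamma_j-2\I)_+.
\]

For fixed $\phi_2$, the protocol is an adaptive rank-one protocol on $\phi_1$ alone, with the same transcripts and with outcome vectors proportional to $(\I\otimes\bra{\phi_2})\ket u$. Let $\Gamma_1'$ be the operator that Lemma~\ref{lem:form}(a) assigns to it. By the tower property, $\Gamma_1$ is the conditional mean of $\Gamma_1'$ given the transcript. The function $X\mapsto\tr(X-2\I)_+$ is convex, so the bound of Lemma~\ref{lem:flat} passes from $\Gamma_1'$ to $\Gamma_1$. The same argument applies to $\Gamma_2$.

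Let $Q_S$ be the law generated by the rule $\tilde\rho_t$. By \eqref{eq:hybrid},
\begin{equation}\label{eq:PQ}
\TV(P_S,Q_S)=O\Big(\frac{T^3}{D^2}+\frac{T^{5/2}}{D^{3/2}}+\frac{T^{7/2}}{D^2}\Big)=O(n^2D^{-1/4})=o(1).
\end{equation}

\medskip\noindent\textbf{Step 2: the second moment.}
The likelihood ratio of $Q_S$ to $P_0$ obeys $L_{S,0}=1$ and
\[
L_{S,t+1}=L_{S,t}\big(1+\braket{u_{t+1}|X_{S,t}|u_{t+1}}\big).
\]
Write $\E_0$ for expectation under $P_0$. The operator $X_{S,t}$ is traceless and determined by the first $t$ outcomes. So \eqref{eq:L2} and Lemma~\ref{lem:cancel} give, for $t\le T$,
\begin{equation}\label{eq:diag}
\E_0L_{S,t}^2\le\prod_{s<t}(1+4s/D)\le e^{2T^2/D}\le e^{n/500}.
\end{equation}
The average $L_t=\E_SL_{S,t}$ is a $P_0$-martingale with increments $\braket{u_{t+1}|\E_S[L_{S,t}X_{S,t}]|u_{t+1}}$. Apply \eqref{eq:L2}, and then Lemma~\ref{lem:cancel} to each transcript with $a_S=L_{S,t}$. This yields
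\begin{align*}
\E_0(L_T-1)^2&\le\sum_{t<T}\E_0\nn{\E_S[L_{S,t}X_{S,t}]}^2
\le e^{n/500}\Big(\frac{d^{n/6}T^3}{D^2}+\frac{8e^{-n/150}T^2}{D}\Big)\\
&\le e^{n/500}\big(n^{3/2}d^{-(n-3)/12}+ne^{-n/150}\big)=o(1),
\end{align*}
where we used $D\ge d^{(n-1)/2}$. Hence $\TV(\E_SQ_S,P_0)=o(1)$, and \eqref{eq:PQ} gives the first claim.

Finally, let $\hat S$ be a guess. By \eqref{eq:PQ}, Cauchy--Schwarz and \eqref{eq:diag}, it is correct with probability at most
\[
o(1)+\E_S\E_0\big[L_{S,T}\mathbf 1_{\hat S=S}\big]\le o(1)+\Big(e^{n/500}\Big/\binom nm\Big)^{1/2}=o(1).\qedhere
\]
\end{proof}

\section{Hardness of BP Testing with Single-copy Measurements}

It remains to check that a tester must reject most Haar random states. This is well known~\cite{HLW,BCSSL}, and we include a short proof.

\begin{lemma}[Random States are Far from BP]\label{lem:far}
As $d^n\to\infty$, a Haar random state on $(\C^d)^{\otimes n}$ is $2/3$-far from BP with probability tending to one.
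\end{lemma}
\begin{proof}
Let $1\le|B|\le n/2$. From $\E\tr\psi_B^2=(d^{|B|}+d^{n-|B|})/(d^n+1)$ we get $\E\|\psi_B-\rho_{mm}\|_F^2\le d^{-n/2}$, and so $\E\|\psi_B\|_\infty\le1/2+d^{-n/4}$. The function $\|\psi_B\|_\infty^{1/2}$ is the operator norm of the coefficient matrix of $\ket\psi$, so it is $1$-Lipschitz on the sphere. For large $d^n$, L\'evy's lemma gives $\Pr[\|\psi_B\|_\infty>5/9]\le e^{-\Omega(d^n)}$. There are at most $2^n\le d^n$ cuts.
\end{proof}

\begin{theorem}[Single-copy Lower Bound]\label{thm:LB}
For all $n,d\ge2$ and $0<\eps\le2/3$, every adaptive single-copy $\eps$-tester for BP states uses $\Omega(\sqrt{nD})$ copies.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:far}, once $d^n$ exceeds an absolute constant, some random seed of the tester achieves $\TV(\E_SP_S,P_{\rm Haar})\ge1/4$. If $n$ exceeds an absolute constant, Proposition~\ref{prop:hidden} and the first bound in \eqref{eq:old} then force $T^2>nD/1000$. If $n$ is bounded and $d$ is large, \eqref{eq:old} forces $T=\Omega(\sqrt D)=\Omega(\sqrt{nD})$.

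Finitely many pairs $(n,d)$ remain. For these, $T\ge1$ because $(\ket{0\cdots0}+\ket{1\cdots1})/\sqrt2$ is $2/3$-far from BP.
\end{proof}

\section{Optimal BP Testing with Single-copy Measurements}

The tester first builds a short list of cuts and then estimates the purity of each. Soundness comes entirely from the second stage, so the search only has to succeed on exactly product inputs. Throughout this section, $\theta=\eps^2/4$.

\subsection{A Steering Score}

Let $B\ne\emptyset$ and $R$ be disjoint sets of qudits. Measuring $R$ in the computational basis gives $x$ with probability $p_R(x)$ and leaves $B$ in a state $\psi_{B|x}$. We ignore outcomes of probability zero. Define
\[
c_R=\sum_xp_R(x)^2\ge d^{-|R|},\qquad
\Delta(B,R)=\frac1{c_R}\sum_xp_R(x)^2\,\|\psi_{B|x}-\psi_B\|_F^2.
\]
In particular $\Delta(B,\emptyset)=0$. The squared weights will let us estimate $\Delta$ from collisions.

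\begin{lemma}[Steering Respects the Cut]\label{lem:steer}
Suppose $\psi$ is product across $S$ and $B\subseteq S$.
\begin{enumerate}
\item[(a)] $\Delta(B,R)=\Delta(B,R\cap S)$ for every $R\subseteq B^c$.
\item[(b)] For $R=S\setminus B$, every $x$ satisfies $\|\psi_{B|x}-\psi_B\|_\infty\ge\iota(B)$. Hence $\Delta(B,S\setminus B)\ge\iota(B)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), $p_R=p_{R\cap S}\otimes p_{R\setminus S}$, and $\psi_{B|x}$ depends only on $x_{R\cap S}$. So a factor $c_{R\setminus S}$ cancels. For (b), the state on $S$ is pure, so $\psi_{B|x}=\ket\chi\!\bra\chi$ is pure. Then $\bra\chi(\psi_{B|x}-\psi_B)\ket\chi\ge1-\|\psi_B\|_\infty$.
\end{proof}

Let $N=d^{|B|}$, and let $U=(v_y)_{y\in[N]}$ be an orthonormal basis on $B$. A \emph{signed sample} is produced from two copies, measured separately. Measure the first in $U$ on $B$ and in the computational basis on $B^c$, obtaining $y$ and $x$. Draw a uniform sign $\sigma$. If $\sigma=-1$, replace $y$ by the outcome of measuring $B$ in $U$ on the second copy.

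The \emph{$R$-view} of the sample is $z=(x_R,y)$. One sample provides a view for every $R\subseteq B^c$. For fixed $U$ and $R$, the law of the view and its signed version are
\begin{align*}
\mu(x,y)&:=\Pr[z=(x,y)]=\tfrac12p_R(x)\bra{v_y}(\psi_{B|x}+\psi_B)\ket{v_y},\\
\nu(x,y)&:=\E[\sigma\mathbf 1_{z=(x,y)}]=\tfrac12p_R(x)\bra{v_y}(\psi_{B|x}-\psi_B)\ket{v_y}.
\end{align*}
Write $\Delta=\Delta(B,R)$, and let $\|\mu\|,\|\nu\|$ be Euclidean norms. Cauchy--Schwarz gives $\|\mu\|^2\ge c_R/N$ for every $U$. For Haar random $U$ and any positive integer $q$, Lemma~\ref{lem:haar} and Minkowski's inequality give
\begin{equation}\label{eq:moments}
\E\|\nu\|^2=\frac{c_R\Delta}{4(N+1)},\qquad
\big(\E\|\nu\|^{2q}\big)^{1/q}\le\frac{q^2c_R\Delta}N,\qquad
\E\|\mu\|^2\le\frac{2c_R}N.
\end{equation}

We estimate $\Delta$ with a collision statistic of the kind used in classical closeness testing~\cite{BFRSW}, applied in a random basis as in Ref.~\cite{ALL}.

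\begin{lemma}[Estimating All Scores Together]\label{lem:est}
Fix $B$, an integer $\ell\ge|B|$, $\tau\in(0,1]$ and $\delta\in(0,1/3]$. From one collection of $O(d^{\ell/2}\tau^{-1}\log(1/\delta))$ copies, one can compute an estimate of $\Delta(B,R)$ for every $R\subseteq B^c$ with $|B|+|R|\le\ell$. Each estimate has error at most $(\Delta(B,R)+\tau)/100$, except with probability $\delta$.
\end{lemma}
\begin{proof}
A batch consists of a fresh Haar random $U$ and $t=\lceil2d^{\ell/2}/\tau\rceil$ signed samples. Fix $R$ and put
\[
J=\binom t2^{-1}\sum_{i<j}\sigma_i\sigma_j\mathbf 1_{z_i=z_j}.
\]
Then $\E[J\mid U]=\|\nu\|^2$. Split the terms of $J^2$ according to whether the two pairs share zero, one or two indices. Using $\mu(z)\le\|\mu\|$, we get
\[
\E[J^2\mid U]\le\|\nu\|^4+\frac4t\sum_z\mu(z)\nu(z)^2+\frac4{t^2}\|\mu\|^2\le\Big(\|\nu\|^2+\frac{2\|\mu\|}t\Big)^2.
\]
By \eqref{eq:moments} and $c_R/N\ge d^{-\ell}$, it follows that $(\E J^2)^{1/2}\le(4\Delta+\sqrt2\tau)c_R/N$. So $4(N+1)J$ has mean $c_R\Delta$ and standard deviation at most $24c_R(\Delta+\tau)$.

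The same calculation without signs applies to the fraction of pairs that agree on $x_R$. That fraction has mean $c_R$ and standard deviation at most $c_R+2\sqrt{c_R}/t\le2c_R$.

A median of means over $O(\log(1/\delta))$ batches therefore estimates $c_R\Delta$ within $c_R(\Delta+\tau)/400$, and $c_R$ within $c_R/400$, except with probability $\delta$. The ratio of the two estimates has the claimed accuracy.
\end{proof}

\subsection{Growing One Side of the Cut}

Let $\FC$ be a family of subsets of $[n]$ that is closed under taking subsets. Write $\FC_\ell$ for its members of size $\ell$.

\begin{algo}[$\textsc{Grow}(i,L,\tau,\FC)$]
Start with $B=\{i\}$, and put $\tau_\ell=(4/5)^{L-\ell}\tau$. For $\ell=2,\dots,L$:
\begin{enumerate}
\item Estimate $\Delta(B,A\setminus B)$ for all $A\in\FC_\ell$ containing $B$. Use Lemma~\ref{lem:est} on fresh copies, with parameters $\ell$, $\tau_\ell$ and $\delta=1/(100n(1+|\FC_\ell|))$.
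\item If some $A$ has an estimate above $0.9\tau_\ell$, replace $B$ by one such $A$.
\end{enumerate}
Return $B$.
\end{algo}

\begin{lemma}[Guarantee for \textsc{Grow}]\label{lem:grow}
On every input, \textsc{Grow} returns a set with $1\le|B|\le L$, and the number of copies it uses is
\begin{equation}\label{eq:cost}
O\Big(\frac{d^{L/2}}\tau\sum_{\ell\le L}0.9^{L-\ell}\log\big(n(1+|\FC_\ell|)\big)\Big)=O\big(nd^{L/2}/\tau\big).
\end{equation}
Suppose $\psi$ is product across $S$ and $i\in S$. Then, with probability at least $0.99$, we have $B\subseteq S$ and
\[
\Delta(B,A\setminus B)\le\tau\quad\text{for all }A\in\FC\text{ with }B\subseteq A\text{ and }|A|\le L.
\]
If also $S\in\FC$ and $|S|\le L$, this implies $\iota(B)\le\sqrt\tau$.
\end{lemma}
\begin{proof}
The cost follows from Lemma~\ref{lem:est}, because $(5/4)/\sqrt d<0.9$. With probability at least $0.99$, all estimates are accurate. On this event we prove the following invariant by induction. After round $\ell$, we have $B\subseteq S$, and $\Delta(B,A\setminus B)\le\tau_\ell$ for every $A\in\FC$ containing $B$ with $|A|\le\ell$. For $\ell=1$ the only possible set is $A=B$, whose score is zero.

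\medskip\noindent\textbf{Case 1} ($B$ is unchanged in round $\ell$). Each tested score satisfies $0.99\Delta-0.01\tau_\ell\le0.9\tau_\ell$, so $\Delta\le\tau_\ell$. Smaller sets are covered by induction.

\medskip\noindent\textbf{Case 2} ($B$ is replaced by $A$). The score of $A$ satisfies $1.01\Delta+0.01\tau_\ell>0.9\tau_\ell$, so $\Delta>0.8\tau_\ell=\tau_{\ell-1}$. The set $A\cap S$ belongs to $\FC$, contains $B$, and has the same score by Lemma~\ref{lem:steer}(a). By induction it must have more than $\ell-1$ elements. Hence $A\subseteq S$. The only superset of $A$ of size at most $\ell$ is $A$ itself, so the invariant holds.

\medskip
The last assertion is Lemma~\ref{lem:steer}(b).
\end{proof}

Taking $\FC=2^{[n]}$ already leads to a tester with $O(n\sqrt D/\eps^4)$ copies. The factor $n$ comes from applying the median of means to exponentially many sets. To reduce it, we stop \textsc{Grow} a few rounds early and shrink the family before continuing.

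\subsection{Locating the Cut Approximately}

In this subsection, assume $\eps\ge1/n$ and set
\[
\gamma=10^{-12}\theta,\qquad M=\lceil256n/\gamma^4\rceil,\qquad
\eta=\Big(\frac\gamma{200nM}\Big)^2,\qquad k=\lceil2\log_2(n/\eta)\rceil.
\]
Then $M$ and $1/\eta$ are at most polynomial in $n$, and $k=O(\log n)$. We also assume $n\ge n_0$ for a large absolute constant $n_0$. In particular, $k<m$ and $8M\le D$.

The next procedure counts only \emph{disjoint} collisions. This gives failure probability $e^{-\Omega(n)}$ for each wrong set at a cost of order $\sqrt{nD}$, the rate familiar from high-confidence uniformity testing~\cite{DGPP}.

\begin{algo}[$\textsc{Scan}(B)$]
Draw one Haar random basis $U$ on $B$ and take $\lceil6\sqrt{MD}\rceil$ signed samples. For each $R\subseteq B^c$ with $|B|+|R|\le m$:
\begin{enumerate}
\item Read the $R$-views in order. Pair the first occurrence of each value with the second, the third with the fourth, and so on.
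\item Flag $R$ if at least $M$ pairs are completed and the average of $\sigma_i\sigma_j$ over the first $M$ completed pairs $(i,j)$ is at least $\gamma^2/4$.
\end{enumerate}
Return $A=B\cup R$ for any flagged $R$, or $A=B$ if there is none.
\end{algo}

\begin{lemma}[Guarantee for \textsc{Scan}]\label{lem:scan}
\textsc{Scan} uses $O(\sqrt{nD}/\eps^4)$ copies. Suppose $\psi$ is product across $S$, where $B\subseteq S$ and $|S|\le m$. Suppose also that $\iota(B)>\theta$, and that $\Delta(B,R)\le\eta$ whenever $|B|+|R|\le m-k$. Then $|S\setminus A|\le k$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
The cost is immediate from the definition of $M$. For the analysis, extend the samples to an infinite sequence arriving at the times of an independent Poisson process of rate one. Given $U$, the numbers of occurrences of the $R$-views $z$ by time $t$ are independent ${\rm Poi}(t\mu(z))$ variables.

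Fix $R$ and let $\beta(z)=\nu(z)/\mu(z)\in[-1,1]$. Given $U$ and all the $R$-views, the signs are independent with means $\beta(z_i)$. So the products $\sigma_i\sigma_j$ over the pairs are independent, with means $\beta(z_i)^2$. Let $b_R$ be the average of these means over the first $M$ pairs. By Hoeffding's inequality, the average of the products is within $\gamma^2/8$ of $b_R$, except with probability $2e^{-M\gamma^4/128}\le2e^{-2n}$. With probability $1-o(1)$ this holds for all $R$ simultaneously.

\medskip\noindent\textbf{Step 1: wrong sets are not flagged.}
Suppose $|B|+|R\cap S|\le m-k$. Then $\Delta(B,R)\le\eta$ by Lemma~\ref{lem:steer}(a). Use \eqref{eq:moments} with $q=2n$ and Markov's inequality. Except with probability $4^{-n}$ over $U$,
\[
\|\nu\|^2\le8n^2\eta\,c_R/N\le8n^2\eta\|\mu\|^2.
\]
Fix such a $U$, and call $z$ \emph{biased} if $\beta(z)^2>\gamma^2/16$. Then
\[
\sum_{z\text{ biased}}\mu(z)^2\le16\|\nu\|^2/\gamma^2\le128n^2\eta\|\mu\|^2/\gamma^2.
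\]

In a time interval of length $3/\|\mu\|$, the Poisson means satisfy $\lambda_z\le3$ and $\sum_z\lambda_z^2=9$. The probability that no view repeats within the interval is
\[
\prod_z(1+\lambda_z)e^{-\lambda_z}\le\prod_ze^{-\lambda_z^2/8}<1/2.
\]
Apply Hoeffding's inequality to $4M$ consecutive intervals. Except with probability $e^{-M/2}$, at least $M$ pairs are complete by time $t_1=12M/\|\mu\|$.

We bound the number of biased pairs by the disjointness argument of Erd\H{o}s and Tetali~\cite{ET}. Consider collections of $j$ disjoint pairs of samples that arrive by time $t_1$, each pair sharing a biased view. Their expected number is
\[
\frac1{j!}\Big(\frac{t_1^2}2\sum_{z\text{ biased}}\mu(z)^2\Big)^j\le\Big(\frac{9216M^2n^2\eta}{\gamma^2}\Big)^j\le4^{-j}.
\]
Take $j=\lceil M\gamma^2/16\rceil\ge n$. Outside an event of total probability $2\cdot4^{-n}+e^{-M/2}$, fewer than $M\gamma^2/16$ of the first $M$ pairs are biased, and so $b_R<\gamma^2/8$. By a union bound, with probability $1-o(1)$ no such $R$ is flagged.

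\medskip\noindent\textbf{Step 2: the set $R=S\setminus B$ is flagged.}
Define $F(t)=\sum_xN\kappa(tp_R(x)/N)$, which does not depend on $U$. There are at most $D$ views, so convexity and Lemma~\ref{lem:kappa} give
\[
F(\sqrt{8MD})\ge D\,\kappa(\sqrt{8M/D})\ge2M.
\]
Choose $t_2\le\sqrt{8MD}$ with $F(t_2)=2M$. With probability $1-o(1)$, every sample arriving by time $t_2$ is among those that \textsc{Scan} takes.

For every $U$, the number of pairs completed by time $t_2$ has mean $\sum_z\kappa(t_2\mu(z))$. This is at least $F(t_2)=2M$ by convexity, since $\sum_y\mu(x,y)=p_R(x)$. The variance is at most four times the mean. So at least $M$ pairs are complete by time $t_2$, except with probability $8/M$.

Call $z$ \emph{weak} if $|\beta(z)|<\gamma$. Fix $z=(x,y)$ and write $v_y=g/\|g\|$ with $g$ Gaussian. Then
\[
\beta(z)=\frac{\bra g(\psi_{B|x}-\psi_B)\ket g}{\bra g(\psi_{B|x}+\psi_B)\ket g}.
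\]
The numerator is a linear combination of independent standard exponential variables. By Lemma~\ref{lem:steer}(b), one coefficient has modulus at least $\theta$, so the numerator has density at most $1/\theta$. The denominator has mean $2$. Splitting according to whether the denominator exceeds $10^6$ gives
\[
\Pr_U[z\text{ is weak}]\le2\cdot10^{-6}+2\cdot10^6\gamma/\theta=4\cdot10^{-6}.
\]

Write $\mu(z)=w_zp_R(x)/N$. By Lemma~\ref{lem:haar}, $\E\max(w_z,w_z^2)^2\le2!+4!=26$. By Lemma~\ref{lem:kappa} and Cauchy--Schwarz, the expected number of weak pairs completed by time $t_2$ is at most
\[
\sum_{z=(x,y)}\kappa\big(t_2p_R(x)/N\big)\,\E\big[\max(w_z,w_z^2)\mathbf 1_{z\text{ weak}}\big]\le2M\sqrt{104\cdot10^{-6}}\le M/20.
\]
With probability at least $0.9-o(1)$, then, at least half of the first $M$ pairs are not weak, $b_R\ge\gamma^2/2$, and $R$ is flagged.

\medskip
When both steps succeed, the output satisfies $|A\cap S|>m-k$. Since $|S|\le m$, this gives $|S\setminus A|\le k$.
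\end{proof}

\subsection{The Tester}

\begin{algo}[BP Test with Single-copy Measurements]\label{alg:main}
Start with an empty list of cuts.
\begin{enumerate}
\item If $n\ge4$, add the output of $\textsc{Grow}(i,\lfloor n/4\rfloor,\theta^2,2^{[n]})$ for every $i\in[n]$.
\item Repeat the following $13$ times, each time with a uniformly random $i\in[n]$. If $n<n_0$ or $\eps<1/n$, add the output of $\textsc{Grow}(i,m,\theta^2,2^{[n]})$. Otherwise:
\begin{enumerate}
\item Compute $B=\textsc{Grow}(i,m-k,\eta,2^{[n]})$ and add it.
\item Compute $A=\textsc{Scan}(B)$, and let $\FC=\{A'\subseteq[n]:|A'\setminus A|\le k\}$.
\item Add the output of $\textsc{Grow}(i,m,\theta^2,\FC)$.
\end{enumerate}
\item For each listed $B$, estimate $\tr\psi_B^2$ to error $\eps^2/5$ with failure probability $1/(10(n+26))$. If some estimate is at least $1-3\eps^2/4$, accept and output that $B$. Otherwise reject.
\end{enumerate}
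\end{algo}

\begin{theorem}[Single-copy Upper Bound]\label{thm:UB}
For all $n,d\ge2$ and $\eps\in(0,1)$, Algorithm~\ref{alg:main} is an $\eps$-tester for BP states. On a BP input it outputs, with probability at least $0.8$, a cut $B$ with $\iota(B)<\eps^2$. It uses $O(\sqrt{nD}/\eps^4)$ copies if $\eps\ge1/n$, and $O(n\sqrt D/\eps^4)$ copies in every case.
\end{theorem}
\begin{proof}
\textbf{Soundness.}
The list contains at most $n+26$ cuts, so all purity estimates are accurate with probability at least $0.9$. On this event, \eqref{eq:purity} shows that no cut with $\iota(B)\ge\eps^2$ passes, and that every listed cut with $\iota(B)\le\theta$ passes. In particular, a state that is $\eps$-far from BP is rejected.

\medskip\noindent\textbf{Completeness.}
Let $\psi$ be product across $S$, with $|S|\le m$. It suffices to show that the list contains a cut with $\iota(B)\le\theta$ with probability at least $0.9$. If $|S|\le n/4$, Step~1 supplies one by Lemma~\ref{lem:grow}.

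Otherwise, each repetition of Step~2 picks $i\in S$ with probability above $1/4$. Suppose it does. If $n<n_0$ or $\eps<1/n$, Lemma~\ref{lem:grow} again supplies the cut. In the remaining case, with probability at least $0.99$, the set from Step~2(a) either has $\iota(B)\le\theta$ or satisfies the hypotheses of Lemma~\ref{lem:scan}. In the latter event, $S\in\FC$ with probability at least $3/4$, and Step~2(c) then supplies the cut with probability at least $0.99$. Each repetition thus succeeds with probability above $1/6$, and $(5/6)^{13}<0.1$.

\medskip\noindent\textbf{Number of copies.}
Step~1 and the purity estimates for its outputs cost $O(n^2d^{\lfloor n/4\rfloor/2}/\eps^4)=O(\sqrt D/\eps^4)$. The other purity estimates cost $O(\sqrt D\log n/\eps^4)$ by Lemma~\ref{lem:ALL}. If $n<n_0$ or $\eps<1/n$, Step~2 costs $O(n\sqrt D/\eps^4)$, which meets the stated bounds.

In the remaining case, Step~2(a) costs $O(n2^{-k/2}\sqrt D/\eta)=O(\sqrt D)$, and Step~2(b) costs $O(\sqrt{nD}/\eps^4)$. Since $|A|\le m$, every member of $\FC_\ell$ arises from $A$ by adding at most $k$ elements and deleting at most $m-\ell+k$. Hence $|\FC_\ell|\le(n+1)^{m-\ell+2k}$. By \eqref{eq:cost}, Step~2(c) costs $O(\sqrt D\log^2n/\eps^4)$. The total is $O(\sqrt{nD}/\eps^4)$.
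\end{proof}

In the \emph{hidden cut problem}~\cite{BGW}, the input is product across an unknown cut $S:S^c$ with $|S|=n/2$, and each factor is $\eps$-far from BP. The task is to output the cut with probability at least $2/3$.

\begin{corollary}[Locating Unentanglement]\label{cor:cut}
For constant $0<\eps\le2/3$, even $n\ge4$ and $d\ge2$, the adaptive single-copy sample complexity of the hidden cut problem is $\Theta(\sqrt n\,d^{n/4})$.
\end{corollary}
\begin{proof}
Every cut $B\notin\{S,S^c\}$ splits one of the factors, so $\|\psi_B\|_\infty=\|\psi_{B\cap S}\|_\infty\|\psi_{B\setminus S}\|_\infty\le1-\eps^2$. Theorem~\ref{thm:UB} therefore gives the upper bound.

For the lower bound, Haar random factors satisfy the promise with probability tending to one as $D\to\infty$, by Lemma~\ref{lem:far}. For large $n$, choosing a random side of the output cut guesses $S$ with probability at least $1/3-o(1)$, so Proposition~\ref{prop:hidden} forces $T^2>nD/1000$. For bounded $n$ and large $d$, there are at least three balanced cuts, so \eqref{eq:old} bounds the success probability by $1/3+T^2/D$. The finitely many remaining cases need at least one copy.
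\end{proof}

Our bounds are tight in $n$ and $d$, but we do not claim that the dependence on $\eps$ is optimal. The algorithm also relies on adaptivity to choose its blocks.

\begin{openquestion}[Precision and Adaptivity]
What is the optimal dependence on $\eps$? Can a non-adaptive single-copy tester achieve $O(\sqrt{nD})$ copies at constant $\eps$?
\end{openquestion}

\section{Conclusions and Future Directions}

At constant distance, testing for genuine multipartite entanglement and locating a hidden cut both take $\Theta\big(\sqrt{n\,d^{\lfloor n/2\rfloor}}\big)$ single-copy measurements. Compared with testing a known balanced cut, searching all $2^{n-1}-1$ cuts costs a factor of $\Theta(\sqrt n)$.

Two further directions concern the class of measurements. Our tester measures up to $n/2$ qudits jointly within a copy, and we do not know the complexity when only single-qudit measurements are allowed. On the lower-bound side, Lemma~\ref{lem:flat} uses the sequential structure of the protocol. We do not know whether the factor $\sqrt n$ persists for the PPT measurements of Ref.~\cite{AB}.

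\end{document}
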